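# Upper and Lower Class Functions for the Maximum Likelihood Estimator in Single Server Queues with Arbitrary Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the upper and lower class functions of the maximum likelihood estimators of the arrival and service parameters of a $GI/G/1$ queue, normalized by the expected Fisher information. Nothing is assumed about the load or about the tails of the interarrival and service times. The test consists of two integrals, one for Gaussian fluctuations and one for long gaps in the data. We deduce exactly when Kolmogorov's test is valid, and we show that Davis's characterization by tail probabilities is valid if and only if the relevant means are finite. For Pareto arrivals of index one, the estimators are asymptotically standard normal but obey no law of the iterated logarithm.

**Key Words:** $GI/G/1$ queue, Exponential families, Maximum likelihood estimator, Integral test, Infinite mean.

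**AMS subject classifications:** 60K25, 60F15, 62F12, 60K05

## 1. Introduction

Likelihood estimation for queues goes back to Clarke (1957). Basawa and Prabhu (1988) proved asymptotic normality of the maximum likelihood estimator (MLE) in a $GI/G/1$ queue with exponential family inputs, and Acharya (1999) gave a rate of convergence. These results concern $Z(T)$, the error of the MLE at time $T$ multiplied by the square root of the *expected* Fisher information.

Throughout, $h$ is a positive nondecreasing function tending to infinity. It belongs to the *upper class* if $P\{Z(T)>h(T)\text{ i.o. as }T\to\infty\}=0$, and to the *lower class* if this probability is $1$. Acharya and Singh (2020) gave two criteria for the upper class, the finiteness of

$$K(h)=\int^\infty h(T)e^{-h^2(T)/2}\,\frac{dT}{T}\qquad\text{or of}\qquad L(h)=\int^\infty \frac{\log\log T}{T}\,P\{Z(T)>h(T)\}\,dT .$$

The first is Kolmogorov's test, and the second is modelled on Davis (1969). They assume that the random sample size is concentrated near its mean. This forces the interarrival and service times to have finite means (see the Remark in Section 3).

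We ask for exactly which queues each criterion is true, and what the test is for the other queues. Theorem 3.1 gives one test for all of them. Theorems 3.2 and 3.3 give the exact ranges of validity of $K$ and $L$, which turn out to differ. Corollary 3.1 decides when there is a law of the iterated logarithm.

The closest probabilistic results that we know are the following. The test for a nonrandom sample size is due to Feller (1946a), and Jain, Jogdeo and Stout (1975) treat martingales normalized by their conditional variance. Our second integral is of the kind used by Feller (1946b) and Erickson (1973) for sums with infinite mean. Chen (1999) and Löcherbach and Loukianova (2009) prove iterated logarithm laws with deterministic norming for additive functionals of possibly null recurrent processes. Such a functional tends to be large when the sample is unusually large, whereas an estimation error tends to be large when the sample is unusually small.

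The main difficulty is that the test is sensitive to relative errors in the sample size larger than $h^{-2}$, and that the sample size depends on the observations. Lemma 3.4 deals with this. The proofs do not use the results of Acharya and Singh.

## 2. The Maximum Likelihood Estimator

The first customer arrives at time $0$ to an empty system. The interarrival times $u_1,u_2,\dots$ and the service times $v_1,v_2,\dots$ are independent i.i.d. sequences, with densities on $(0,\infty)$

$$f(u;\theta)=f_0(u)e^{\theta s_1(u)-\kappa_1(\theta)},\qquad g(v;\phi)=g_0(v)e^{\phi s_2(v)-\kappa_2(\phi)} .$$

We assume only that the true values $\theta_0,\phi_0$ are interior points of the natural parameter intervals, and that $\sigma_1^2=\kappa_1''(\theta_0)$ and $\sigma_2^2=\kappa_2''(\phi_0)$ are positive.

Let $A(T)$ and $D(T)$ count the arrivals and departures in $(0,T]$. The factor of the likelihood that involves $\phi$ is

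$$\bar G_\phi(z_T)\prod_{i=1}^{D(T)}g(v_i;\phi),$$

where $\bar G_\phi(z)=P_\phi(v_1>z)$ and $z_T$ is the elapsed time of the current service, taken to be zero if the server is idle. The approximate likelihood of Basawa and Prabhu omits $\bar G_\phi(z_T)$. We let $\hat\phi_T$ be a measurable maximizer of *either* version, defined arbitrarily if there is none. The estimator $\hat\theta_T$ is defined likewise.

We treat both parameters in one notation. Put $U(T)=EN(T)$, where

| | $N(T)$ | $Z(T)$ | $w$ |
|---|---|---|---|
| arrival parameter | $A(T)$ | $\sigma_1U(T)^{1/2}(\hat\theta_T-\theta_0)$ | $u_1$ |
| service parameter | $D(T)$ | $\sigma_2U(T)^{1/2}(\hat\phi_T-\phi_0)$ | $u_1+v_1$ |

Let $H$ be the distribution function of $w$, let $\bar H=1-H$, and put

$$m(t)=E(w\wedge t),\qquad V(t)=t/m(t).$$

The proofs are written for the service parameter, and they allow the $u_i$ to have any law on $[0,\infty)$. The arrival case follows on replacing $(u_i,v_i)$ by $(0,u_i)$. We therefore drop the subscript $2$ from $s,\kappa,\sigma$. Positive constants $c,C$ may depend on the model and may change from line to line.

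Let $u_0$ be an extra independent copy of $u_1$, so that the pairs $(u_{i-1},v_i)$, $i\ge1$, are i.i.d. Put

$$w_i=u_{i-1}+v_i,\qquad W_n=\sum_{i=1}^nw_i,\qquad X_i=\frac{s(v_i)-\kappa'(\phi_0)}{\sigma},\qquad S_n=\sum_{i=1}^nX_i .$$

The $X_i$ have mean $0$, variance $1$, and a moment generating function that is finite near $0$. By the inequalities of Doob and Rosenthal, every moment of

$$M_n=1+n^{-1/2}\max_{j\le n}|S_j|$$

is bounded in $n$. The $n$th departure occurs at time

$$d_n=\max_{1\le i\le n}(u_1+\dots+u_{i-1}+v_i+\dots+v_n),\qquad d_0=0. \tag{1}$$

Hence

$$\tfrac12(w_2+\dots+w_n)\le d_n\le W_n,\qquad d_{n+1}\ge w_{n+1}\qquad(n\ge1). \tag{2}$$

Since $1/V(t)=E\min(w/t,1)$, the function $V$ rises continuously from $1$ to $\infty$, while $V(t)/t$ is nonincreasing. For $k\ge1$ define $t_k$ by $V(t_k)=2^k$. Then $t_{k+1}\ge2t_k$. Markov's inequality for $\sum_{i\le n}(w_i\wedge t)$ gives

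$$P(W_n>t)\le n/V(t). \tag{3}$$

Let $\nu(t)=\#\{n\ge0:W_n\le t\}$. Then $V(t)\le E\nu(t)\le2V(t)$ (Erickson (1973), Lemma 1), and expanding the square gives $E\nu(t)^2\le2(E\nu(t))^2$. By (2), $N(T)\ge\nu(T)-1$, and $N(T)$ is stochastically smaller than $\nu(2T)$. Therefore

$$\tfrac12V(T)\le U(T)\le4V(T),\qquad EN(T)^2\le32V(T)^2\qquad(T\ge t_1). \tag{4}$$

Thus $V$ is the Fisher information up to bounded factors.

Finally put $h_k=h(t_k)$, $\gamma(x)=xe^{-x^2/2}$ and

$$r_k=2^kP(t_k<w\le t_{k+1}),\qquad p_k=2^k\bar H(t_k),\qquad q_k=2^kE\big[\min(w/t_k,1)^2\big].$$

Then $r_k\le p_k\le q_k\le1$, and $q_k\ge2^{-k}$ by Jensen's inequality.

## 3. Upper class and lower class functions for the MLE

The two integrals of the test are

$$J_1(h)=\int^\infty h(T)e^{-h^2(T)/2}\,\frac{dV(T)}{V(T)},\qquad J_2(h)=\int^\infty\frac{V(T)}{h^2(T)}\,dH(T).$$

**Lemma 3.1.** *There are events $\Omega_n$ with $P(\Omega_n^c)=O(n^{-2})$ on which $\max_{i\le n}|X_i|\le n^{1/2}$, $|S_n|\le n^{3/5}$, and*

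$$\big|nU(T)^{-1/2}Z(T)-S_n\big|\le n^{1/4}\quad\text{for all $T$ with }N(T)=n. \tag{5}$$

*In particular, almost surely $\Omega_n$ occurs for all large $n$.*

**Lemma 3.2.** *Let $a_k$ be positive and nonincreasing. The series $\sum r_ka_k$, $\sum p_ka_k$ and $\sum q_ka_k$ converge or diverge together, and shifting the index of $a_k$ does not affect their convergence. Moreover,*

$$J_1(h)<\infty\iff\sum\gamma(h_k)<\infty,\qquad J_2(h)<\infty\iff\sum p_kh_k^{-2}<\infty,\qquad Ew<\infty\iff\sum p_k<\infty .$$

**Lemma 3.3.** *Let $\zeta_i=\zeta(u_{i-1},v_i)$ have mean zero and finite variance. For $\alpha,x,y>0$,*

$$P\Big\{\max_{j\le n}|\zeta_1+\dots+\zeta_j|\ge y,\ M_n\ge x,\ \Omega_n\Big\}\le C_\alpha\,\frac{nE\zeta_1^2}{y^2}\,\min(1,x^{-\alpha}),$$

*where $C_\alpha$ does not depend on $\zeta,n,x,y$.*

For $k\ge7$ and $x\ge2$ put $n_k=2^{k+6}$, $\eta_k(x)=(q_{k-1}+q_k)x^{-2}+2^{-k/2}$, and

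$$R_k(x)=\big\{|N(T)/U(T)-1|\le x^{-2}\ \text{ for all }T\in[t_{k-6},t_k)\big\}.$$

**Lemma 3.4.** *(a) For $k\ge7$ and $x\ge2$,*

$$P\{R_k(x)^c,\ M_{n_k}\ge x/64,\ \Omega_{n_k}\}\le Cq_kx^{-2}.$$

*(b) For all large $k$ and $2\le x\le k$,*

$$P\big\{Z(T)>x\text{ and }|N(T)/U(T)-1|>x^{-2}\text{ for some }T\in[t_{k-1},t_k)\big\}\le C\eta_k(x)+e^{-x^2}.$$

**Theorem 3.1.** *For every queue of Section 2 and for either parameter,*

$$P\{Z(T)>h(T)\ \text{i.o. as }T\to\infty\}=0\ \text{ or }\ 1$$

*according as $J_1(h)+J_2(h)$ is finite or infinite.*

**Remark.**

1. Changing the signs of $s$ and $\phi$ shows that the same test holds for $-Z$, and hence for $|Z|$.

2. Conditions C1 and C2 of Acharya and Singh, with the integral in C2 taken up to infinity, give $\int^\infty P\{N(T)\le U(T)/2\}\,dT/T<\infty$. This implies $Ew<\infty$. Indeed, let $n=\lfloor V(T)/4\rfloor$. By (2) and (4), $N(T)\le U(T)/2$ as soon as one of $w_2,\dots,w_{n+1}$ exceeds $T$. For large $T$ this has probability at least $cV(T)\bar H(T)$, and $V(T)\bar H(T)\,dT/T=d\log m(T)$.

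**Theorem 3.2.** *The upper class equals $\{h:K(h)<\infty\}$ if and only if*

$$\text{(i)}\ \ Ew^\epsilon<\infty\ \text{ for some }\epsilon>0,\qquad\text{and}\qquad\text{(ii)}\ \int^\infty\frac{t\,dH(t)}{m(t)\log\log t}<\infty .$$

**Theorem 3.3.** *The upper class equals $\{h:L(h)<\infty\}$ if and only if $Ew<\infty$.*

**Corollary 3.1.** *(a) Almost surely,*

$$\limsup_{T\to\infty}\frac{Z(T)}{\sqrt{2\log\log V(T)}}=1\ \text{ or }\ \infty$$

*according as $\int^\infty (V/\log\log V)\,dH$ converges or diverges.*

*(b) There exists $h$ with $0<\limsup Z(T)/h(T)<\infty$ a.s. if and only if*

$$\liminf_{t\to\infty}\frac{1}{\log\log V(t)}\int_0^tV\,dH=0 .$$

Besides textbook results, the proofs use the following two.

*Feller's test* (Feller (1946a)). For i.i.d. summands with mean $0$, variance $1$ and a finite third absolute moment, and for positive nondecreasing $b(n)$, the probability $P\{S_n>\sqrt n\,b(n)\text{ i.o.}\}$ is $0$ or $1$ according as $\sum\gamma(b(n))/n$ converges or diverges.

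*The Kochen–Stone lemma* (Kochen and Stone (1964)). If $\sum P(Q_n)=\infty$ and $P(Q_i\cap Q_j)\le CP(Q_i)P(Q_j)$ for $i\ne j$, then $P(Q_n\text{ i.o.})>0$.

### Proof of Lemma 3.1

For large $n$ let

$$\Omega_n=\Big\{\max_{i\le n}|X_i|\le n^{1/2},\ \ |S_n|\le n^{3/5},\ \ \bar G_{\phi_0}(v_{n+1})\ge n^{-2}\Big\},$$

and let $\Omega_n$ be empty for the finitely many other $n$. The probability bound holds because $X_1$ has all moments and $\bar G_{\phi_0}(v_{n+1})$ is uniformly distributed.

If $N(T)=n$, then $\hat\phi_T$ maximizes $\ell(\phi)+\log\bar G_\phi(z)$ for some $z\in[0,v_{n+1}]$, where

$$\ell(\phi)=(\phi-\phi_0)\sigma S_n-n\{\kappa(\phi)-\kappa(\phi_0)-\kappa'(\phi_0)(\phi-\phi_0)\}.$$

The approximate likelihood is the case $z=0$.

Fix $\epsilon>0$ such that $[\phi_0-2\epsilon,\phi_0+2\epsilon]$ is interior to the parameter interval, and work on $\Omega_n$. The function $\ell$ is concave, $\ell(\phi_0)=0$, and $\ell(\phi_0\pm\epsilon)\le-cn$. So the objective is at most $-cn$ when $|\phi-\phi_0|\ge\epsilon$, whereas at $\phi_0$ it is at least $-2\log n$. Hence maximizers exist, lie within $\epsilon$ of $\phi_0$, and solve

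$$n\{\kappa'(\phi)-\kappa'(\phi_0)\}=\sigma S_n+B,\qquad B=E_\phi[s(v_1)-\kappa'(\phi)\mid v_1>z].$$

For $|\phi-\phi_0|\le\epsilon$, the Cauchy–Schwarz inequality gives

$$n^{-4}\le\bar G_{\phi_0}(z)^2\le\bar G_\phi(z)\,e^{\kappa(2\phi_0-\phi)-2\kappa(\phi_0)+\kappa(\phi)}\le C\bar G_\phi(z).$$

By Jensen's inequality,

$$e^{\epsilon|B|}\le E_\phi e^{\epsilon|s(v_1)-\kappa'(\phi)|}\big/\bar G_\phi(z)\le Cn^4,$$

so $B=O(\log n)$. Taylor expansion of $(\kappa')^{-1}$ now gives $n\sigma(\hat\phi_T-\phi_0)=S_n+O(n^{1/5})$, with a nonrandom constant. This yields (5) for large $n$. ∎

### Proof of Lemma 3.2

The assertion about shifts holds because $r_k,p_k,q_k\le1$ and $\sum(a_k-a_{k+1})<\infty$.

We have $p_k=r_k+p_{k+1}/2$ and $\sum_{k\le n}p_{k+1}a_k\le\sum_{k\le n}p_ka_k+a_1$. Hence

$$\sum_{k\le n}p_ka_k\le2\sum_{k\le n}r_ka_k+a_1 .$$

Put $t_0=0$ and $p_0=1$. Since $t_j/t_k\le2^{j-k}$ for $j\le k$,

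$$q_k-p_k\le\sum_{j=1}^k2^k4^{j-k}P(t_{j-1}<w\le t_j)\le2\sum_{j=1}^k2^{j-k}p_{j-1}.$$

Thus $\sum q_ka_k\le5\sum p_ka_k+4a_1$, and the three series converge together.

The statement about $J_1$ holds because $\gamma$ decreases on $[1,\infty)$ and $\log V$ increases by $\log2$ on each $[t_k,t_{k+1}]$. The part of $J_2$ over $(t_k,t_{k+1}]$ lies between $r_kh_{k+1}^{-2}$ and $2r_kh_k^{-2}$, which gives the statement about $J_2$.

If $Ew<\infty$, then $\sum r_k\le EV(w)\le2E\max(1,w/t_1)<\infty$, so $\sum p_k<\infty$. Conversely,

$$m(t_{k+1})-m(t_k)\le t_{k+1}\bar H(t_k)=2p_k\,m(t_{k+1}).$$

If $\sum p_k<\infty$, then eventually $m(t_{k+1})\le m(t_k)/(1-2p_k)$, and $m$ is bounded. ∎

### Proof of Lemma 3.3

We use the splitting idea of Hoffmann-Jørgensen (1974). Put $\beta=9nE\zeta_1^2/y^2$.

First consider the part of the event on which $|\zeta_i|\le y/3$ for all $i\le n$. When the absolute value of the partial sums first reaches $y/3$, it is less than $2y/3$. The sums must then move by a further $y/3$. By the strong Markov property and Kolmogorov's inequality, this has probability at most $\beta^2$. By the Cauchy–Schwarz inequality, this part contributes at most

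$$\beta\,P(M_n\ge x)^{1/2}\le C_\alpha\beta\min(1,x^{-\alpha}).$$

For the remaining part, let $M_n^{(i)}$ be $M_n$ with $X_i$ replaced by $0$. It is independent of $\zeta_i$ and stochastically smaller than $M_n$. On $\Omega_n$ we have $M_n\le M_n^{(i)}+1\le2M_n^{(i)}$. So this part contributes at most

$$\sum_{i\le n}P(|\zeta_i|>y/3)\,P(M_n\ge x/2)\le C_\alpha\beta\min(1,x^{-\alpha}).\qquad∎$$

### Proof of Lemma 3.4

**(a)** Write $t=t_k$ and $n=n_k$. Let $u_i'=u_i\wedge t$ and $v_i'=v_i\wedge t$, and define $d_j'$ from these by (1). For $T<t$, the conditions $d_j\le T$ and $d_j'\le T$ are equivalent. Put $\mu=\max(Eu_1',Ev_1')$. Then $m(t)/2\le\mu\le m(t)$, so $2^k\le t/\mu\le2^{k+1}$. Let

$$\Delta=\max_{j\le n}\max\Big\{\Big|\sum_{i\le j}(u'_{i-1}-Eu_1')\Big|,\ \Big|\sum_{i\le j}(v_i'-Ev_1')\Big|\Big\}.$$

Doob's inequality gives $E\Delta^2\le8nE(w\wedge t)^2\le Cq_kt^2$.

For $j\le n$, each sum in the definition of $d_j'$ is within $4\Delta$ of its mean, and the largest of these means lies in $[(j-1)\mu,j\mu]$. Hence $|d_j'-j\mu|\le4\Delta+\mu$. Since $n\mu\ge32t$, on $\{\Delta\le t\}$ we have $d_n'>t$. From $d'_{N(T)}\le T<d'_{N(T)+1}$ we then obtain

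$$|N(T)-T/\mu|\le2^{k+3}\Delta/t+2\qquad\text{for all }T<t,\text{ on }\{\Delta\le t\}.$$

On $\{\Delta>t\}$, which has probability at most $Cq_k$, use the Cauchy–Schwarz inequality and (4). Since $q_k\ge2^{-k}$, the two bounds together give

$$|U(T)-T/\mu|\le E|N(T)-T/\mu|\le C2^kq_k^{1/2}\qquad(t_1\le T<t).$$

Also $U(T)\ge2^{k-7}$ for $T\ge t_{k-6}$. Thus there is a constant $C_1\ge1$ such that

$$\sup_{t_{k-6}\le T<t_k}\Big|\frac{N(T)}{U(T)}-1\Big|\le C_1\Big(\frac\Delta t+q_k^{1/2}\Big)\qquad\text{on }\{\Delta\le t\}. \tag{6}$$

Suppose $2C_1q_k^{1/2}\le x^{-2}$. Then $R_k(x)^c$ implies $\Delta\ge t/(2C_1x^2)$. Apply Lemma 3.3 with $\alpha=6$ to each of the two sums in $\Delta$. The probability in (a) is at most $Cq_kx^4x^{-6}$.

Otherwise $q_k\ge cx^{-4}$, and that probability is at most $P(M_n\ge x/64)\le Cx^{-6}\le Cq_kx^{-2}$.

**(b)** By (2), (3) and Lemma 3.1, after discarding an event of probability $O(2^{-k/2})$ we may assume that $N(t_{k-1})\ge2^{k/2}$ and that $\Omega_n$ holds for every $n\ge2^{k/2}$. Let $T$ be as in the statement and put $n=N(T)$. Since $U(T)\le2^{k+2}$, (5) gives

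$$S_n+n^{1/4}>nx\,2^{-k/2-1}. \tag{7}$$

There are three ranges of $n$.

*First range: $2^{j-1}\le n<2^j$ with $j\le k-2$.* By (7), $M_{2^j}\ge x2^{(j-k)/2}/4$. Also $W_{2^j}>t_{k-1}$, so $\sum_{i\le2^j}(w_i\wedge t_{k-1})\ge t_{k-1}$, while the mean of this sum is at most $t_{k-1}/2$. By Lemma 3.3 with $\alpha=4$, the total probability for this range is at most

$$Cq_{k-1}\sum_{j\le k-2}2^{j-k}\min\{1,(x^22^{j-k})^{-2}\}\le Cq_{k-1}x^{-2}.$$

*Second range: $2^{k-2}\le n\le n_k$.* By (7), $M_{n_k}\ge x/64$, and part (a) applies.

*Third range: $n>n_k$.* Put $\lambda=x2^{-k/2-2}$. Then $n^{1/4}\le n\lambda$, so (7) gives $S_n>n\lambda$. Since $x\le k$, for large $k$ we have $Ee^{\lambda X_1}\le e^{3\lambda^2/4}$. The positive supermartingale $\exp(\lambda S_n-3n\lambda^2/4)$ must therefore exceed $e^{n_k\lambda^2/4}=e^{x^2}$. This has probability at most $e^{-x^2}$. ∎

### Proof of Theorem 3.1

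**Case 1: $J_1(h)+J_2(h)<\infty$.** Put $x_k=\min(h_{k-1},k)$. By Lemma 3.2, $\sum\gamma(x_k)<\infty$ and $\sum\eta_k(x_k)<\infty$. Lemma 3.4(b) and the Borel–Cantelli lemma show that almost surely, for all large $k$, every $T\in[t_{k-1},t_k)$ with $Z(T)>h(T)$ satisfies $|N(T)/U(T)-1|\le x_k^{-2}$.

For such a $T$, the integer $n=N(T)$ lies in $[2^{k-3},2^{k+3})$. By (5),

$$n^{-1/2}S_n>x_k(1-x_k^{-2})^{1/2}-n^{-1/4}\ge x_k-2/x_k\ge b(n),$$

where $b(n)=x_{j-2}-2/x_{j-2}$ for $2^j\le n<2^{j+1}$ and $j$ large. The sequence $b$ is nondecreasing, and $\sum\gamma(b(n))/n\le C\sum\gamma(x_j)<\infty$. By Feller's test there are only finitely many such $n$. Hence $h$ is in the upper class.

**Case 2: $J_2(h)<\infty$ and $J_1(h)=\infty$.** Put $b(n)=h_k+2/h_k$ for $2^{k-3}\le n<2^{k-2}$. This sequence is eventually nondecreasing, and $\sum\gamma(b(n))/n=\infty$. By Feller's test, almost surely $S_n>\sqrt n\,b(n)$ for infinitely many $n$.

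For such an $n$ and the corresponding $k$, we have $M_{n_k}\ge h_k/64$. Since $\sum q_kh_k^{-2}<\infty$, Lemmas 3.1 and 3.4(a) show that almost surely $\Omega_n$ and $R_k(h_k)$ occur for all but finitely many of these pairs $(n,k)$.

On $R_k(h_k)$, (4) gives $N(t_{k-6})\le5\cdot2^{k-6}<n$. It also gives $N(T)\ge\frac38V(T)>n$ for $T$ just below $t_k$. Therefore $T=d_n$ lies in $[t_{k-6},t_k)$, and $N(T)=n$. On $\Omega_n$ we have $h_k<n^{-1/2}S_n\le n^{1/10}$, so $n^{-1/4}\le1/h_k$. By (5),

$$Z(T)\ge\Big(\frac{U(T)}n\Big)^{1/2}\Big(\frac{S_n}{\sqrt n}-n^{-1/4}\Big)>\frac{h_k+1/h_k}{(1+h_k^{-2})^{1/2}}>h_k\ge h(T).$$

Hence $h$ is in the lower class.

**Case 3: $J_2(h)=\infty$.** Here the estimate is frozen by one long gap while the expected information keeps growing. For $T\ge t_1$ let

$$Q(n,T)=\{S_n>3\sqrt n,\ \ W_n\le T<w_{n+1}\}.$$

By (2), (4) and (5),

$$N(T)=n\quad\text{and}\quad Z(T)>(2V(T)/n)^{1/2}\qquad\text{on }Q(n,T)\cap\Omega_n. \tag{8}$$

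By independence, (3) and the central limit theorem,

$$P(Q(n,T))\ge\{P(S_n>3\sqrt n)-n/V(T)\}\,\bar H(T)\ge c\bar H(T) \tag{9}$$

whenever both $n$ and $V(T)/n$ are large enough.

Put $\psi_k=2^kh_k^{-2}$. By Lemma 3.2, $\sum\psi_kP(t_k<w\le t_{k+1})=\infty$, so $\psi_k$ is unbounded. Let $k(n)=\min\{k:\psi_k\ge n\}$ and $T_n=t_{k(n)}$. Then $T_n\to\infty$ and $V(T_n)/n\ge h^2(T_n)\to\infty$. If $w>t_k$, then $w>T_n$ for every $n\le\psi_k$. Thus

$$\sum_n\bar H(T_n)\ge\sum_k\lfloor\psi_k\rfloor\,P(t_k<w\le t_{k+1})=\infty .$$

Let $Q_n=Q(n,T_n)$. By (9), $\sum P(Q_n)=\infty$, and for large $i\ne j$,

$$P(Q_i\cap Q_j)\le\bar H(T_i)\bar H(T_j)\le CP(Q_i)P(Q_j).$$

The Kochen–Stone lemma gives $P(Q_n\text{ i.o.})>0$. This event is invariant under finite permutations of the pairs $(u_{i-1},v_i)$, so it has probability one by the Hewitt–Savage law. By (8), almost surely $Z(T_n)>h(T_n)$ infinitely often. ∎

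### Proof of Theorem 3.2

For $0<\epsilon\le1$ we have $\bar H(t)\le1/V(t)\le t^{-\epsilon}Ew^\epsilon$. Hence (i) is equivalent to $\liminf\log V(t)/\log t>0$, which implies $\log t_k=O(k)$. Also $dV/V\le dt/t$, because $V(t)/t$ is nonincreasing.

*Sufficiency.* Assume (i) and (ii). If $K(h)<\infty$, then $J_1(h)<\infty$. By monotonicity $\gamma(h(t))\log t$ is bounded, so eventually $h^2(t)\ge\log\log t$. Then $J_2(h)<\infty$ by (ii), and $h$ is in the upper class.

If $h$ is in the upper class, then $\sum\gamma(h_k)<\infty$. Summation by parts gives, for large $k_0$,

$$\sum_{k\ge k_0}\gamma(h_k)\log\frac{t_{k+1}}{t_k}=\sum_{k\ge k_0}\{\gamma(h_k)-\gamma(h_{k+1})\}\log\frac{t_{k+1}}{t_{k_0}}\le C\sum_{k\ge k_0}k\{\gamma(h_k)-\gamma(h_{k+1})\}<\infty .$$

Thus $K(h)<\infty$.

*Necessity.* The function $h=2\sqrt{\log\log t}$ has $K(h)<\infty$. It is therefore in the upper class, and $J_2(h)<\infty$ is condition (ii).

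Suppose that (i) fails. Choose large numbers $y_i$ with $y_i\ge y_{i-1}^2$ and $\log V(y_i)\le2^{-i}\log y_i$. On $(y_{i-1},y_i]$ let $h$ be the root greater than $1$ of $\gamma(h)=1/\log y_i$. This interval contributes at least $1/2$ to $K(h)$ and at most $2^{-i}$ to $J_1(h)$. Moreover $h^2(t)\ge\log\log t$, so $J_2(h)<\infty$ by (ii). Then $h$ is in the upper class although $K(h)=\infty$, a contradiction. ∎

### Proof of Theorem 3.3

Let $\bar\Phi$ be the standard normal tail. We first show that for large $k$, $T\in[t_{k-1},t_k)$ and $2\le x\le k$,

$$c\bar\Phi(x)-C\eta_k(x)\le P\{Z(T)>x\}\le C\bar\Phi(x)+C\eta_k(x). \tag{10}$$

Write $U=U(T)$ and $\delta=2\sqrt U/x$. Let $n_-$ and $n_+$ be the least and greatest integers $n$ with $|n/U-1|\le x^{-2}$. For large $k$ we have $n_+^{1/4}\le\delta/2$. Outside an event of probability $O(2^{-k})$, all $\Omega_n$ with $n\ge n_-$ occur. By Kolmogorov's inequality, with probability at least $1/2$ the walk $S$ stays within $\delta$ of its starting point for $n_+-n_-$ steps. We also use $\bar\Phi(x\pm C/x)\asymp\bar\Phi(x)$ for $x\ge2$.

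For the upper bound, Lemma 3.4(b) allows us to assume $n=N(T)\in[n_-,n_+]$. Then $Z(T)>x$ and (5) imply $S_n>\sqrt U(x-2/x)$. Stop the walk at the first index in $[n_-,n_+]$ with this property. The probability that there is such an index is at most

$$2P\{S_{n_+}>\sqrt U(x-4/x)\}\le C\bar\Phi(x)+C2^{-k/2},$$

by the Berry–Esseen theorem.

For the lower bound, the event

$$\Big\{S_{n_-}\ge\sqrt U(x+5/x),\quad\max_{n_-\le n\le n_+}|S_n-S_{n_-}|\le\delta\Big\}$$

has probability at least $c\bar\Phi(x)-C2^{-k/2}$, and on it $M_{n_k}\ge x/16$. By Lemma 3.4(a), after removing a part of probability at most $C\eta_k(x)$, we have $N(T)\in[n_-,n_+]$ and (5). Then $Z(T)\ge(x+2/x)/(1+x^{-2})>x$. This proves (10).

*Sufficiency.* Let $Ew<\infty$. Then $\sum q_k<\infty$, so $h$ is in the upper class exactly when $\sum\gamma(h_k)<\infty$. Also $t_k\sim2^kEw$, so

$$\int_{t_{k-1}}^{t_k}T^{-1}\log\log T\,dT\asymp\log k .$$

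Note that $\sum\eta_k(x_k)\log k<\infty$ whenever $x_k^2\ge\log k$ eventually.

Suppose $\sum\gamma(h_k)<\infty$, and put $x_k=\min(h_{k-1},k)$. By monotonicity $k\gamma(h_k)\to0$, so eventually $x_k^2\ge\log k$, and then $\bar\Phi(x_k)\log k\le\gamma(x_k)$. The upper bound in (10) gives $L(h)<\infty$.

Suppose $\sum\gamma(h_k)=\infty$, and put $x_k=\max(h_k,\sqrt{\log k})$. Then $\sum\gamma(x_k)=\infty$, since otherwise $k\gamma(x_k)\to0$, which would force $x_k=h_k$ eventually. The series still diverges over those $k$ with $x_k\le2\sqrt{\log k}$. For these $k$ we have $\bar\Phi(x_k)\log k\ge c\gamma(x_k)$. The lower bound in (10) gives $L(h)=\infty$.

*Necessity.* Let $Ew=\infty$, so that $\sum p_k=\infty$. Choose $k_1<k_2<\cdots$ with $\log k_j\ge2^j$ such that the sums $c_j=\sum_{k_j\le k<k_{j+1}}p_k$ are nondecreasing and at least $4$. Put

$$x_k=\min\{(c_j\log k)^{1/2},\,k\}\qquad(k_j\le k<k_{j+1}),$$

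and let $h=x_k$ on $(t_{k-1},t_k]$. Then $x_k\ge2\sqrt{\log k}$, and

$$\sum p_kx_k^{-2}\le\sum2^{-j}+\sum k^{-2}<\infty,\qquad\sum p_kx_k^{-2}\log k\ge\sum_j1=\infty .$$

By Theorem 3.1, $h$ is in the upper class.

Fix $T\in(t_k/2,t_k)$, and consider the integers $n\in[2^{k-1}x_k^{-2},\,2^kx_k^{-2}]$. By (8), the events $Q(n,T)\cap\Omega_n$ are disjoint and each implies $Z(T)>x_k$. By (9) and Lemma 3.1, for large $k$,

$$P\{Z(T)>h(T)\}\ge cp_kx_k^{-2}-Ck^22^{-k}.$$

Since $\log\log T\ge c\log k$ on this interval, $L(h)=\infty$. ∎

### Proof of Corollary 3.1

Convergence of $J_2(ch)$ does not depend on $c>0$. For $h=\sqrt{2\log\log V}$, the integral $J_1(ch)$ converges exactly when $c>1$. This gives (a).

Put $P_k=r_1+\dots+r_k$. The condition in (b) is equivalent to $\liminf P_k/\log k=0$.

Suppose $0<\limsup Z/h<\infty$ a.s. By Theorem 3.1, $J_2(h)<\infty$ and $J_1(ch)=\infty$ for some $c>0$. The first fact and Kronecker's lemma give $P_k=o(h_k^2)$. The second gives $h_k^2\le4c^{-2}\log k$ for infinitely many $k$. So the condition holds.

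Conversely, choose $k_i\ge2k_{i-1}$ with $P_{k_i}\le2^{-i}\log k_i$, and put $h=\sqrt{2\log k_i}$ on $(t_{k_{i-1}},t_{k_i}]$. By Lemma 3.2, $J_2(h)<\infty$, $J_1(h)=\infty$, and $J_1(ch)<\infty$ for every $c>1$. Hence $\limsup Z/h=1$ a.s. ∎

## 4. Examples

**Finite means.** If $Eu_1$ and $Ev_1$ are finite, both criteria $K$ and $L$ hold for both estimators. No higher moment is needed, and the queue may be stable, critical or overloaded. This covers the $M/M/1$ queue.

**Pareto arrivals and exponential service.** Let

$$f(u;\theta)=\theta(1+u)^{-\theta-1},\qquad g(v;\phi)=\phi e^{-\phi v}.$$

For either parameter $\bar H(t)\sim t^{-\theta_0}$. If $\theta_0<1$, then $p_k\to1-\theta_0$ and $t_{k+1}/t_k\to2^{1/\theta_0}$. If $\theta_0=1$, then $p_k\sim1/\log t_k$ and $t_{k+1}/t_k\to2$. In both cases $J_2(h)<\infty$ forces $h^2(T)/\log\log T\to\infty$, and hence $J_1(h)<\infty$. Writing $\log_j$ for the $j$-fold logarithm, we obtain the following for both $\hat\theta_T$ and $\hat\phi_T$.

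| | $h$ is in the upper class iff | $h^2(T)$, upper class iff $\beta>1$ |
|---|---|---|
| $\theta_0>1$ | $K(h)<\infty$ | $2\log_2T+(1+2\beta)\log_3T$ |
| $\theta_0=1$ | $\displaystyle\int^\infty\frac{dT}{T\,h^2(T)\log T}<\infty$ | $\log_2T\,(\log_3T)^\beta$ |
| $\theta_0<1$ | $\displaystyle\int^\infty\frac{dT}{T\,h^2(T)}<\infty$ | $\log T\,(\log_2T)^\beta$ |

At $\theta_0=1$ we have $q_k\to0$, so (6) gives $N(T)/U(T)\to1$ in probability. By Lemma 3.1 and Anscombe's theorem, $Z(T)\Rightarrow N(0,1)$. Nevertheless

$$\limsup_{T\to\infty}\frac{Z(T)}{\sqrt{\log\log T}}=\infty\quad\text{a.s.}$$

Since $r_k\asymp1/k$, Corollary 3.1(b) shows that no other $h$ gives a finite positive limit superior. This applies also to the estimator of the exponential service rate.

**The two criteria differ.** Take $f(u;\theta)\propto u^{-\theta-1}/\log u$ on $(e,\infty)$ and $\theta_0=1$. For the arrival parameter $m(t)\asymp\log\log t$. Conditions (i) and (ii) of Theorem 3.2 hold, but $Ew=\infty$. So $K$ describes the upper class and $L$ does not.

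**No moment of a fixed positive order is necessary for $K$.** Fix $\beta\in(0,1)$ and put $y_i=\exp\exp(2^i)$. Let $f_0$ be the mixture of the uniform densities on $[y_i,2y_i]$ with weights proportional to $y_i^{-\beta}$. Take $s_1(u)=e^{-u}$ and $\theta_0=0$. For the arrival parameter, $Ew^{\beta/2}<\infty=Ew^\beta$. On $[y_i,2y_i]$ we have $V\le Cy_i^\beta$, so the integral in (ii) is at most $C\sum2^{-i}$. Kolmogorov's test therefore holds for this law, although it fails for the Pareto law of index one.

## References

**Acharya, S. K.** (1999). On normal approximation for maximum likelihood estimation from single server queues, *Queueing Systems*, **31**, 207–216.

**Acharya, S. K. and Singh, S. K.** (2020). Upper and lower class functions for maximum likelihood estimator for single server queues, arXiv:2002.05949.

**Basawa, I. V. and Prabhu, N. U.** (1988). Large sample inference from single server queues, *Queueing Systems*, **3**, 289–304.

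**Chen, X.** (1999). How often does a Harris recurrent Markov chain recur?, *Ann. Probab.*, **27**, 1324–1346.

**Clarke, A. B.** (1957). Maximum likelihood estimates in a simple queue, *Ann. Math. Statist.*, **28**, 1036–1040.

**Davis, J. A.** (1969). A characterization of the upper and lower classes in terms of convergence rates, *Ann. Math. Statist.*, **40**, 1120–1123.

**Erickson, K. B.** (1973). The strong law of large numbers when the mean is undefined, *Trans. Amer. Math. Soc.*, **185**, 371–381.

**Feller, W.** (1946a). The law of the iterated logarithm for identically distributed random variables, *Ann. of Math.*, **47**, 631–638.

**Feller, W.** (1946b). A limit theorem for random variables with infinite moments, *Amer. J. Math.*, **68**, 257–262.

**Hoffmann-Jørgensen, J.** (1974). Sums of independent Banach space valued random variables, *Studia Math.*, **52**, 159–186.

**Jain, N. C., Jogdeo, K. and Stout, W. F.** (1975). Upper and lower functions for martingales and mixing processes, *Ann. Probab.*, **3**, 119–145.

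**Kochen, S. and Stone, C.** (1964). A note on the Borel–Cantelli lemma, *Illinois J. Math.*, **8**, 248–251.

**Löcherbach, E. and Loukianova, D.** (2009). The law of iterated logarithm for additive functionals and martingale additive functionals of Harris recurrent Markov processes, *Stochastic Process. Appl.*, **119**, 2312–2335.
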